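# ASYMPTOTIC EFFICIENCY OF THE ROBBINS-MONRO PROCEDURE WITH DATA-DEPENDENT SCALAR GAINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The Robbins-Monro procedure [12] seeks the root $\theta$ of a regression function $M:\mathbb R^q\to\mathbb R^q$ by the recursion
$$X_{n+1}=X_n-a_nY_n,\tag{1.1}$$
where $Y_n$ is a noisy observation of $M(X_n)$. Let $B$ be the derivative of $M$ at $\theta$ and $\pi$ the covariance matrix of the noise there. Sacks [13] found the limiting distribution of $n^{1/2}(X_n-\theta)$ when $a_n=An^{-1}$. At the end of his Section 5 he observed, with a two-dimensional example, that a statistician who knows $B$ and $\pi$ does better with a matrix in place of the number $A$. The best matrix is $B^{-1}$. It gives the covariance $\Sigma=B^{-1}\pi B^{-1}$, and for normal errors it is minimax for many weight functions, as in Chung's one-dimensional result [2].

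We ask whether the matrix is still needed if the number $a_n$ may be computed from the earlier observations. The statistician then controls only a scalar multiplier, and must fix it before seeing the direction of the step. As in Sacks' remark, $\theta$ is unknown while $B$ and $\pi$ are known. We take both matrices to be positive definite, and $q\ge2$.

For the risk $Ew(n^{1/2}|X_n-\theta|)$, with $w$ increasing and of moderate growth, the answer depends on whether
$$\int_1^\infty \frac{r^{3-q}}{w(r)}\,dr=\infty.\tag{1.2}$$
If (1.2) holds, a randomized rule with nonnegative scalar gains attains both the limiting distribution and the limiting risk of the best matrix gain (Theorem 1). This is proved for nonlinear $M$ and non-normal errors, under somewhat stronger forms of Sacks' assumptions. If (1.2) fails and $B$ is not a multiple of the identity, then, for linear $M$ and normal errors, every scalar rule fails to attain that risk at almost every $\theta$ (Theorem 2). Thus the $s$th absolute moment can be made efficient exactly when $q+s\le4$. In Sacks' own example the matrix is unnecessary for mean square error.

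In Section 5 we measure the loss in squared error when the matrix is needed. There $M$ is linear, the errors are standard normal, $X_1$ is normal, and the gains are nonnegative and tend uniformly to 0. For $B=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa\ge1$, the least possible coefficient of $\log N$ in $\sum_{n\le N}E|M(X_n)|^2$ has the following order in $\kappa$ (Theorem 3 and Example 2).

| Scalar gains | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|
| nonrandom | $\kappa$ | $\kappa$ | $\kappa$ |
| data-dependent | at most 2 | $\kappa^{1/2}$ | $\kappa^{2/3}$ |

In the same setting, if every eigenvalue of $B$ has multiplicity at least $d\ge3$, no rule reduces the coefficient below $1-2/d$ times that of the best gain $An^{-1}$ (Theorem 4).

Data-dependent gains go back to Kesten [8], whose rule was studied in several dimensions by Delyon and Juditsky [4]. Its gains are asymptotically equivalent to a nonrandom sequence. Venter [14] and Lai and Robbins [9] obtained efficiency in one dimension by estimating the slope. In several dimensions efficiency has been obtained by estimating the matrix gain, as in Wei [15], or by reporting an average in place of $X_n$, as in Polyak and Juditsky [11]. The last iterate under nonrandom scalar gains is studied in [5] and [7]. In particular, [5] shows for least squares that such gains can lose nearly the condition number infinitely often. Li, Tai and E [10] treat the gain as a control variable. That adaptation averages out in high dimension is a theme of [3] and, for averaging and batching, of [16]; Theorem 4 is a bound of this kind. We know of no earlier work that decides when data-dependent scalar gains can make $X_n$ efficient for unknown $\theta$.

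The integral has a heuristic explanation. An efficient estimate can be computed alongside (1.1), and the problem is to steer $X_n$ to it. A very large gain moves $X_n$ like a Brownian motion in almost no time. On the scale $n^{-1/2}$, this motion escapes to distance $r$ about $r^{q-2}$ times before hitting a unit ball, and each recovery uses a fraction $r^{-2}$ of the sample. Working at distance $r$ therefore costs $w(r)r^{q-4}$. Condition (1.2) says that the reciprocals of these costs, over dyadic $r$, have an infinite sum.

Section 2 contains the analytic lemmas. Theorems 1 and 2 are proved in Sections 3 and 4, Section 5 treats squared error, and Section 6 lists what is left open.

**2. Preliminaries.** We write $[x,y]$ for the inner product, $\Delta$ for the Laplacian, and $\|\cdot\|_m$ for the $L^m$ norm. The letters $D$ and $c$ denote positive constants which may change from line to line.

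For each $x$ let $Y(x)=M(x)+Z(x)$, where $EZ(x)=0$. Given the past, $Y_n$ is distributed as $Y(X_n)$, and we put $Z_n=Y_n-M(X_n)$. A *rule* specifies each $a_n$ as a real Borel function of $Y_1,\dots,Y_{n-1}$ and of auxiliary random variables. The starting point $X_1$ is fixed, or is an auxiliary variable with all moments finite. None of these specifications may involve $\theta$.

A *weight function* is a continuous, nondecreasing, nonconstant function $w\ge1$ on $[0,\infty)$ such that, for some $p\ge2$,
$$w(\lambda r)\le D\lambda^pw(r)\qquad(\lambda\ge1,\ r\ge0).\tag{2.1}$$
An example is $1+r^s$ with $s>0$. From (2.1), $w(r+r')\le D(w(r)+w(r'))$ and $w(r)\le D(1+r)^p$. Let $G$ be normal with mean 0 and covariance $\Sigma$, and put
$$\mathcal R_n(\theta)=Ew(n^{1/2}|X_n-\theta|),\qquad \mathcal R=Ew(|G|),\qquad W_n=\frac1{n-1}\sum_{i<n}(X_i-B^{-1}Y_i).$$

In the *normal linear model*, $M(x)=B(x-\theta)$ and $Z(x)$ is normal with covariance $\pi$. The vectors $X_i-B^{-1}Y_i$ are then independent and normal with mean $\theta$ and covariance $\Sigma$, whatever the rule. Hence $\mathcal R$ is the asymptotic minimax risk among all estimators, and $W_n$ is the iterate produced by the matrix gain $n^{-1}B^{-1}$.

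In the lemmas and in the proofs of Theorems 1 and 2 we change coordinates by $\pi^{-1/2}$. This preserves (1.1) and makes $\pi=I$. The original norm and inner product then carry the subscript 0. In the new coordinates $B$ need not be symmetric, but its eigenvalues are positive and $[Bx,x]_0\ge c|x|_0^2$. We abbreviate $w(|x|)$ to $w(x)$.

LEMMA 1. *Let $0<r_1<r_2$. Let $\Psi_1$ be smooth, and let $\Psi_2$ be smooth with bounded second and third derivatives for $|x|\ge r_1$. Suppose $\Psi_1<\Psi_2$ on $|x|=r_1$ and $\Psi_1>\Psi_2$ on $|x|=r_2$. Let $\Psi$ equal $\Psi_1$ for $|x|\le r_1$, $\Psi_2$ for $|x|\ge r_2$, and their minimum in between. At each $x$ call active a function $\Psi_i$ which supplies this value, and understand the derivatives of $\Psi$ at $x$ to be those of the active function. Then, for all $x$ and $z$,*
$$\Psi(x+z)\le\Psi(x)+[\nabla\Psi(x),z]+\tfrac12[\nabla^2\Psi(x)z,z]+D\min(|z|^2,|z|^3).\tag{2.2}$$

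PROOF. The active function majorizes $\Psi$ in a ball of fixed radius about $x$, so Taylor's formula gives (2.2) for small $z$. For the remaining $z$, note that $\Psi$ and $\nabla\Psi$ differ by bounded amounts from a smooth function with bounded second derivatives and from its gradient. ∎

The next lemma supplies the gains which steer $X_n$.

LEMMA 2. *Suppose that (1.2) holds and, if $q=2$, that $w(r)\ge r$. Let $m>p$, $\nu=(m+1)/(m-p)$, and $0<\epsilon,\eta<1$. There are arbitrarily large numbers $\bar k$, each with a Borel function $0<k(x)\le\bar k$ and a bounded function $\Psi\ge0$ as in Lemma 1, such that*
$$\Psi(x)\le\eta w(x),\tag{2.3}$$
$$\mathcal L\Psi(x):=\tfrac12k^2\Delta\Psi-k[B(x+g),\nabla\Psi]\le-2w(x)+\eta|g|^m\tag{2.4}$$
*for every $g\in\mathbb R^q$ and every $x$ in $S=\{\epsilon<|x|\le\bar k^{\nu}\}$.*

PROOF. Since $w\ge1$, (1.2) forces $q\le4$. We shall choose, in this order, $H$ large, $\tau$ small, $f_0$ small and $L$ large. Only the last two depend on $\epsilon$ and $\eta$. Put $\rho=\tau H$, and require $1+\rho\le2^{1/2}$.

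Let $r_j=2^jL$ and $\omega_j=r_j^{4-q}/w(r_j)$ for $j\ge0$. By (1.2), $\sum\omega_j=\infty$. Define
$$\rho_j=\tau\omega_jf_j,\qquad f_{j+1}=(1+\rho_j)f_j,$$
up to the first index $J$ for which $\omega_Jf_J>H$. For $j<J$ we have $\rho_j\le\rho$ and $f_j^{-1}-f_{j+1}^{-1}\ge\tau\omega_j/2$. Hence $J$ is finite. Put $R=r_J$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to 0 near 0 and to 1 on $[1,\infty)$. Define $\Gamma_t$ by $\Gamma_t(0)=0$ and $\nabla\Gamma_t(x)=\chi(|x|/t)\,x|x|^{-q}$. It is harmonic for $|x|\ge t$, and everywhere $|\nabla\Gamma_t|\le Dt^{1-q}$ and $|\Delta\Gamma_t|\le Dt^{-q}$.

Let $e$ be a unit eigenvector of $B$. Fix $0<\gamma<1/10$ so that $[Bx,x-te]\ge c$ whenever $|x-e|\le\gamma$ and $0\le t\le\frac12$. The balls $S_j=\{|x-r_je|\le\gamma r_j\}$ are disjoint. Set
$$\Phi(x)=f_0\Gamma_\epsilon(x)+\sum_{j<J}\rho_jf_j\,\Gamma_{\gamma r_j}(x-r_je).$$
This is the potential of a row of sources. Those at $0,r_0e,\dots,r_{i-1}e$ have total weight $f_i$.

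For $|x|\ge\epsilon$ let $i$ be the number of $j<J$ with $r_j\le|x|/2$. The sources just listed contribute to $\nabla\Phi$ a vector of length at most $Df_i|x|^{1-q}$, whose outward radial component is at least $cf_i|x|^{1-q}$. The other sources contribute at most
$$D\rho\sum_{i\le j<J}f_jr_j^{1-q}\le D\rho f_i|x|^{1-q}.$$
Thus, if $\rho$ is small, $\Phi$ increases along rays outside the ball of radius $\epsilon$. Inside that ball $|\nabla\Phi|\le Df_0\epsilon^{1-q}$. Since $f_i\le f_0(1+|x|)^{1/2}$, integration along rays gives
$$\Phi(x)-\min\Phi\le D_\epsilon f_0\,w(x),\qquad|\nabla\Phi|\le D_\epsilon f_0\le1\tag{2.5}$$
for small $f_0$. This is where $w(r)\ge r$ is used when $q=2$.

Let $\Psi_1=\Phi-\min\Phi+R^{-5}(25R^2-|x|^2)$. For $|x|\le5R$, any $k$, and large $L$, completing the square gives
$$\mathcal L(-R^{-5}|x|^2)\le-R^{-5}k^2+R^{-5}|x|^2|B(x+g)|^2\le-R^{-5}k^2+1+\tfrac12\eta|g|^m.\tag{2.6}$$
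We shall also use the inequality
$$w(r)\left(-c+D|g|/r\right)\le-\tfrac12cw(r)+D'L^{p-m}|g|^m\qquad(r\ge L).\tag{2.7}$$
It is obvious when $D|g|/r\le c/2$, and otherwise it follows from $w(r)\le Dr^p$.

On $S_j$, with $j<J$, the same division of the sources and the choice of $\gamma$ give
$$[Bx,\nabla\Phi]\ge cf_jr_j^{2-q},\qquad|\nabla\Phi|\le Df_jr_j^{1-q},\qquad\Delta\Phi\le D\rho_jf_jr_j^{-q}.$$
There we take $k=\beta r_j^2/\rho_j$, where $\beta$ is a small constant independent of $H$ and $\tau$. Since $kf_jr_j^{2-q}=\beta w(r_j)/\tau$,
$$\mathcal L\Phi\le\beta\tau^{-1}w(r_j)\left(D\beta-c+D|g|/r_j\right).$$
By (2.6) and (2.7), $\Psi_1$ satisfies (2.4) on $S_j$ when $\tau$ is small and $L$ is large.

At the other points of $\epsilon<|x|\le5R$ we have $\Delta\Phi=0$, and we take $k=\bar k=R^l$. Young's inequality gives
$$\mathcal L\Phi\le D\bar k(R+|g|)\le D\bar kR+D_\eta\bar k^{m/(m-1)}+\tfrac12\eta|g|^m.$$
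Since $m>2$, we can fix $l>p+2$, depending only on $m$ and $p$, so that the term $-R^{-5}\bar k^2$ in (2.6) yields (2.4) for large $L$. The gains on the balls $S_j$ are at most $DR^{p+2}/(\tau f_0)$, and so at most $\bar k$ for large $L$.

It remains to treat large $|x|$. Averaging $w(rt)$ against a smooth density on $1\le t\le2$ gives a smooth $\tilde w$ with $w\le\tilde w\le Dw$ and $r|\tilde w'|\le Dw$. Choose $c_0$ with $|x|_0\ge c_0|x|$, and put
$$F(x)=\int_{c_0R}^{|x|_0}\tilde w(t)\,t^{-1}dt.$$
For $|x|\ge2R$ we have $F>0$, $[Bx,\nabla F]\ge cw$, $|\nabla F|\le Dw/|x|$ and $|\Delta F|\le Dw/|x|^2$. With $k=\beta R^2$ it follows that
$$\mathcal LF\le\beta R^2w(x)\left(D\beta-c+D|g|/|x|\right).$$
Let $m_0=\max_{|x|=2R}\Psi_1$. By (2.7), $\Psi_2=m_0+D_1R^{-2}F$ satisfies (2.4) for a constant $D_1$ independent of $H$ and $\tau$. We alter $\Psi_2$ for $|x|>2\bar k^\nu$ so that it is nonnegative and eventually constant.

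On $|x|=2R$ we have $\Psi_1<\Psi_2$. Passing from any point of that sphere to any point of $|x|=5R$ raises the potential of each source, per unit weight, by at least $\int_{3R}^{4R}r^{1-q}dr$. Therefore, on $|x|=5R$,
$$\Psi_1\ge m_0+cf_JR^{2-q}-25R^{-3}\ge m_0+(cH-25)\,w(R)R^{-2},$$
while $\Psi_2\le m_0+Dw(R)R^{-2}$. We choose $H$ so that $\Psi_1>\Psi_2$ there. Form $\Psi$ as in Lemma 1, and use at each point the gain of the active function. This proves (2.4).

Finally, on $S$, (2.5) gives $\Psi\le(D_\epsilon f_0+25R^{-3}+DR^{-2}\log R)\,w$. This implies (2.3). ∎

When (1.2) fails we need a function which no gain can decrease quickly. Put $\varphi(r)=r^{4-2q}/w(r)+r^{-2q}$ for $r\ge1$, and $\varphi(r)=\varphi(1)$ for $r\le1$. Then $\varphi(|x|)$ is radially nonincreasing and integrable over $\mathbb R^q$. From now on $\Phi$ denotes the radial solution of $\Delta\Phi=\varphi$ with $\Phi(0)=0$. It is a multiple of $|x|^2$ in the unit ball, and $0\le\Phi'(r)\le D(1+r)^{1-q}$. Since $w$ is nondecreasing and the integral in (1.2) converges,
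$$\int_0^r(1+t)^{3-q}dt\le Dw(r),\qquad\text{and hence}\qquad\Phi\le Dw.\tag{2.8}$$
Let $u(t,x)=E\Phi(x+t^{1/2}Z)$, where $Z$ is standard normal.

LEMMA 3. *Suppose that (1.2) fails; here $w$ may be constant. Then $u$ increases with $t$ and with $|x|$. With $\sigma=1+|x|+t^{1/2}$,*
$$|\nabla u|\le D\sigma^{1-q},\qquad\|\nabla^2u\|\le D\sigma^{-q},\qquad\partial_tu\ge c\varphi(\sigma).\tag{2.9}$$
*Moreover, for $t>0$ and all $x$ and $z$,*
$$u(t,x+z)\ge\Phi(x)-D\,\frac{|z|^2}{t}\,\frac{w(x)}{(1+|x|)^2}.\tag{2.10}$$

PROOF. The function $\Delta u=2\partial_tu=E\varphi(|x+t^{1/2}Z|)$ is radially nonincreasing, has the same integral as $\varphi$, and is at most $D(1+t^{1/2})^{-q}$. Hence both its value at $x$ and its mean over the ball of radius $|x|$ are at most $D\sigma^{-q}$. That mean equals $qu_r/r$, and the eigenvalues of $\nabla^2u$ are $u_r/r$ and $\Delta u-(q-1)u_r/r$. This proves the monotonicity and the two upper bounds. The lower bound comes from the event $|Z|\le1$.

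For (2.10), put $r=1+|x|$ and $t'=\min(t,r^2)$. Suppose first that $|z|\le c_1r$, where $c_1\le\frac12$. Then
$$u(t,x+z)\ge u(t',x)-D|z|r^{1-q}.$$
If $t\le r^2$, then $u(t,x)-\Phi(x)\ge ctr^{4-2q}/w(x)$, and (2.10) follows on completing the square. If $t>r^2$, use $P\{|x+s^{1/2}Z|\le1\}\ge cr^{-q}$ for $r^2/2\le s\le r^2$. This gives $u(t',x)-\Phi(x)\ge cr^{2-q}$, so that $u(t,x+z)\ge\Phi(x)$ if $c_1$ is small.

Suppose next that $|z|>c_1r$. We have $u(t,x+z)\ge u(t,0)$. Since $q\ge2$, $P\{t^{1/2}|Z|\le s\}\le Ds^2/t$. By (2.8),
$$\Phi(x)-u(t,0)\le\int_0^{|x|}\Phi'(s)\,P\{t^{1/2}|Z|\le s\}\,ds\le Dw(x)/t,$$
which again gives (2.10). ∎

**3. An Efficient Scalar Rule.** We make the following assumptions.

ASSUMPTION (A1). $M$ is Borel-measurable and, for some positive $K,K_1$ and all $x$,
$$[x-\theta,M(x)]\ge K|x-\theta|^2,\qquad|M(x)|\le K_1|x-\theta|.$$

ASSUMPTION (A2). For some $v>0$, as $x\to\theta$,
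$$M(x)=B(x-\theta)+O(|x-\theta|^{1+v}),\qquad EZ(x)Z'(x)=\pi+O(|x-\theta|^v).$$

ASSUMPTION (A3). $\sup_xE|Z(x)|^{p_1}<\infty$ for some $p_1>p$.

(A1) is the vector form of (A1) and (A2) of [13]. (A2) adds rates to Sacks' local conditions; the rate for $M$ is the one customary for averaging [11]. For mean square error, (A3) asks for slightly more than two moments.

THEOREM 1. *Let $w$ be a weight function satisfying (1.2), and let $p_1>p$. There is a rule, depending only on $B$, $\pi$, $w$ and $p_1$, with $0\le a_n\le Dn^{-1}\log(n+1)$ and $\sum a_n=\infty$, which has the following properties whenever (A1) through (A3) hold. The vector $n^{1/2}(X_n-\theta)$ is asymptotically normal with mean 0 and covariance $\Sigma$, and $w(n^{1/2}|X_n-\theta|)$ is uniformly integrable. In particular $\mathcal R_n(\theta)\to\mathcal R$.*

PROOF. If $q=2$ we replace $w(r)$ by $w(r)+r$. This preserves (1.2): either $w(r)\ge r$ eventually, or there are arbitrarily large $r$ for which $[r/2,r]$ contributes at least $r/8$ to the new integral.

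Fix $m$ with $p<m<p_1$. Decrease $v$ so that $v\le1$, $2+v\le m$ and $m(1+v)\le p_1$. By (A1) and (A3), the estimates in (A2) hold for all $x$. For each integer $\ell\ge2$ apply Lemma 2 with $\epsilon=\ell^{-1}$ and $\eta=\ell^{-4}$, taking $\bar k_\ell\ge\ell$ and increasing in $\ell$. We usually omit the subscript.

Consider one step at a time $n\ge N$. Write
$$x=N^{1/2}(X_n-W_N),\qquad g=N^{1/2}(W_N-\theta),$$
and suppose that $x\in S$ and $a_n=k(x)/N$. The increment of $x$ is $z=-kN^{-1/2}Y_n$, and $X_n-\theta=N^{-1/2}(x+g)$. Use (2.2) with remainder $D|z|^{2+v}$, and compute the first two conditional moments of $z$ from (A2). This gives, conditionally on the past,
$$N\,E\{\Psi(x+z)-\Psi(x)\}\le\mathcal L\Psi(x)+DC_\ell N^{-v/2}(1+|g|^m),\tag{3.1}$$
where $C_\ell$ depends only on the objects supplied by Lemma 2. Let $\ell(N)$ increase to $\infty$ so slowly that $\bar k_\ell+C_\ell\le\log N$ for large $N$. For large $N$ the right side of (3.1) is then at most $-w(x)+2\eta|g|^m$.

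We now define the rule. Put $a_1=0$ and divide the later times into epochs, the first beginning at 2. An epoch beginning at $N$ has $\ell=\ell(N)$ and $h=\lceil N\ell^{-3}\rceil$, and the next begins at $N'=N+2h$. During the epoch let $V_n=N^{1/2}(X_n-W_N)$. Draw $T$ uniformly from $\{0,\dots,h-1\}$, independently of the past, and put
$$a_n=\begin{cases}0,&N\le n<N+T,\\ N^{-1}k(V_n)\,1\{V_n\in S\},&N+T\le n<N+h,\\ N^{-1}\ell,&N+h\le n<N'.\end{cases}$$
The asserted bound on $a_n$ and the divergence of $\sum a_n$ are immediate.

We first obtain the rough estimate
$$\|X_n-\theta\|_{p_1}\le D\bar kN^{-1/2}\qquad(N\le n\le N').\tag{3.2}$$
Put $U_n=|X_n-\theta|_0^{p_1}$. For small $a\ge0$, (A1) gives $|x-\theta-aM(x)|_0\le(1-Ka/2)|x-\theta|_0$. For $z$ of mean 0 we have
$$E|y+z|_0^{p_1}\le|y|_0^{p_1}+D\left(|y|_0^{p_1-2}E|z|_0^2+E|z|_0^{p_1}\right).$$
Together with Young's inequality these yield, for large $N$,
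$$EU_{n+1}\le E\{(1-Ka_n/2+N^{-1})U_n\}+D\bar k^{p_1}N^{-1-p_1/2}.$$
Hence $u_N=N^{p_1/2}\bar k^{-p_1}EU_N$ satisfies
$$u_{N'}\le\exp\{(p_1+2-K\ell/2)h/N\}\,u_N+Dh/N.$$
Since $\ell\to\infty$, $u_N$ is bounded. The one-step inequality then gives (3.2) throughout each epoch.

With $\delta_i=M(X_i)-B(X_i-\theta)$ we have
$$W_n-\theta=-(n-1)^{-1}B^{-1}\sum_{i<n}(Z_i+\delta_i).$$
By (3.2), $\|\delta_i\|_m\le D(i^{-1/2}\log i)^{1+v}$ for $i\ge2$, so $n^{-1/2}\sum_{i<n}\delta_i\to0$ in $L^m$. The conditional covariance of $Z_i$ tends to $I$ in mean, and (A3) gives Lindeberg's condition. By the martingale central limit theorem (Lemma 6 of [13]), $n^{1/2}(W_n-\theta)$ converges in law to $G$. Burkholder's inequality gives $\|\sum_{j\le i<n}Z_i\|_m\le D(n-j)^{1/2}$, and therefore
$$\sup_nn^{1/2}\|W_n-\theta\|_m<\infty,\qquad\max_{N\le n\le N'}N^{1/2}\|W_n-W_N\|_m\to0.\tag{3.3}$$

Call a sequence of random vectors $\xi_n$ *negligible* if $\xi_n\to0$ in probability and $w(\xi_n)$ is uniformly integrable. Sums and bounded multiples of negligible sequences are negligible, and so is a sequence tending to 0 in $L^m$. By (3.3) it remains to prove that $V_n$ is negligible.

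Let $x_0=V_N,x_1,\dots$ be the Markov chain obtained by using the gains $k(x_i)/N$ and stopping on leaving $S$. The iterate does not move during the wait, and the target $W_N$ is fixed. So the law of this chain does not depend on $T$, and for $0\le t\le h$ we may represent $V_{N+t}$ as $x_{(t-T)^+}$, with $T$ independent of the chain. Summing (3.1), and using (2.3) and (3.3), we obtain
$$\sum_{i=0}^hE\{w(x_i);x_i\in S\}\le N\eta\,Ew(V_N)+D\eta h.$$
By (3.2), (3.3) and the choice of $\nu$,
$$E\{w(V_n);|V_n|>\bar k^\nu\}\le D\bar k^{-m-1}E|V_n|^m\le D/\bar k.$$
Now average over $T$. Since $N\eta/h\le\ell^{-1}$, we find, uniformly in $0\le t\le h$,
$$E\{w(V_{N+t});\ |V_{N+t}|>\ell^{-1},\ T\le t\}\le\ell^{-1}Ew(V_N)+o(1).\tag{3.4}$$

In the second half of the epoch the gains sum to $O(\ell^{-2})$. The largest partial sum of the terms $N^{1/2}a_nZ_n$ there has $L^m$ norm $O(\ell^{-1/2})$. Gronwall's inequality and (3.3) therefore give
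$$|V_n|\le2|V_{N+h}|+\zeta_N\quad(N+h\le n\le N'),\qquad\|\zeta_N\|_m\to0.\tag{3.5}$$
By (3.3), a bound of the same form holds for the initial value $V^*=N'^{1/2}(X_{N'}-W_{N'})$ of the next epoch.

Taking $t=h$ in (3.4), we conclude that $Ew(V^*)\le D(1+\ell^{-1}Ew(V_N))$. Thus $Ew(V_N)$ is bounded over the epochs, and the right side of (3.4) tends to 0. It follows that $V_{N+h}$ is negligible. By (3.5), so are the values in the second halves and the initial values $V_N$. Since $V_{N+t}=V_N$ when $T>t$, (3.4) now covers the first halves as well. ∎

**4. Necessity of the Integral Condition.** In this section the gains may have any size and either sign. If $B=bI$ in the normal linear model, the gain $(bn)^{-1}$ gives $X_n=W_n$, so that case must be excluded.

THEOREM 2. *Consider the normal linear model, with $B$ not a multiple of $I$. Let $w$ be a weight function for which (1.2) fails. There is a $\gamma>0$ such that, for every rule,*
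$$\limsup_{n\to\infty}\mathcal R_n(\theta)\ge\mathcal R+\gamma\quad\text{for almost every }\theta.\tag{4.1}$$
*If $q\ge5$, then $\gamma$ can be chosen so that, in addition, the average of $\mathcal R_n$ over any set $\Theta$ of finite positive measure is at least $\mathcal R+\gamma$ for all $n\ge n(\Theta)$ and all rules.*

PROOF. Put $V_n=n^{1/2}(X_n-W_n)$ and $G_n=n^{1/2}(W_n-\theta)$. The vector $G_n$ is distributed as $(n/(n-1))^{1/2}G$. Condition on the past and write
$$x=V_n,\quad g=G_n,\quad k=na_n,\quad t=k^2/n,\quad z=-kB(x+g)/n.$$
Then
$$\left(\frac n{n+1}\right)^{1/2}V_{n+1}=x+z+\frac gn-n^{-1/2}(kI-B^{-1})Z_n.\tag{4.2}$$
Let $d_n$ be $n$ times the conditional expectation of $\Phi(V_{n+1})-\Phi(x)$. Since $\Phi$ increases along rays, we may replace $V_{n+1}$ by the right side of (4.2) in bounding $d_n$ from below.

The term $g/n$ changes $\Phi$ by at most $D|g|/n$. Expand next in the term $n^{-1/2}B^{-1}Z_n$. The second-order remainder has expectation $O(n^{-1})$. By normal integration by parts, the first-order term has expectation $-kn^{-1}\operatorname{tr}(B^{-1}\nabla^2u(t,x+z))$. By (2.9) this is at most $D(t/n)^{1/2}\sigma^{-q}$ in absolute value, where $\sigma=1+|x+z|+t^{1/2}$. Also by (2.9),
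$$u(t,x+z)-u(t/2,x+z)\ge ct\sigma^{-2q}.$$
Completing the square gives
$$d_n\ge n\{u(t/2,x+z)-\Phi(x)\}-D(1+|g|).\tag{4.3}$$
Now $|z|^2\le Dt|x+g|^2/n$. Apply (2.10), treating separately the cases $|g|\le1+|x|$ and $|g|>1+|x|$. With $Q(g)=(1+|g|^2)w(g)$ we obtain, for every $k$,
$$d_n\ge-D\{w(x)+Q(g)\}.\tag{4.4}$$

We next show that there is a $c_2>0$ with the following property. For each $L$ there are $0<\epsilon\le\frac12$ and $n_0$ such that
$$d_n\ge c_2\quad\text{whenever }|x|\le\epsilon,\ |g|\le L,\ n\ge n_0.\tag{4.5}$$
If $t\ge1$ and $\epsilon$ is small, then $u(t/2,x+z)\ge u(\frac12,0)\ge\Phi(x)+c$, and (4.3) suffices. If $t\le1$, (2.9) and (4.3) give $d_n\ge ck^2-D(1+L)(1+|k|)$. This exceeds 1 for $|k|\ge k_0(L)$. For $|k|\le k_0(L)$, use (4.2) and the fact that $\Phi=\lambda|x|^2$ in the unit ball, with $\lambda>0$:
$$d_n\ge\lambda\operatorname{tr}\{(kI-B^{-1})(kI-B^{-1})'\}-D\epsilon(1+k_0)(1+L)-o(1).$$
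The trace has a positive minimum over all real $k$, because $B$ is not a multiple of $I$. This proves (4.5).

Combining (4.4) and (4.5),
$$d_n\ge c_2-D_Lw(x)1\{|x|>\epsilon\}-DQ(g)1\{|g|>L\},$$
where the last $D$ does not depend on $L$. Fix $L$ so that the last term has expectation at most $c_2/2$ in absolute value. With $\mu_n=E\{w(V_n);|V_n|>\epsilon\}$, we have, whenever $\mu_n$ is finite,
$$E\Phi(V_{n+1})\ge E\Phi(V_n)+n^{-1}(c_2/2-D\mu_n)\qquad(n\ge n_0).\tag{4.6}$$
The constants depend neither on the rule nor on $\theta$. So (4.6) also holds when $\theta$ is uniformly distributed on $\Theta$, as we assume from now on. We claim that, uniformly over rules,
$$E\mathcal R_n(\theta)\ge\mathcal R+c\mu_n-o(1),\tag{4.7}$$
with $c$ independent of $\Theta$. The argument is the one underlying the convolution theorem [6].

The vector $V_n$ is a function of $W_n$, the auxiliary variables, and the differences $Z_i-Z_1$ for $i<n$. The last two groups are independent of $(\theta,G_n)$. By continuity of translation in $L^1$, the law of $(W_n,G_n)=(\theta+n^{-1/2}G_n,G_n)$ converges in total variation to that of an independent pair $(\theta,G)$. Hence the law of $(V_n,G_n)$ is within $o(1)$, in total variation, of the product of the laws of $V_n$ and $G$.

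For an ellipsoid $C$ centered at 0, $P\{x+G\in C\}$ is nonincreasing along rays [1]. It is analytic in $x$ and vanishes at infinity, so it is strictly decreasing along rays. It follows that $Ew(|x+G|_0)\ge\mathcal R+c$ for $|x|\ge\epsilon$. Since $w(G_n)$ is uniformly integrable, for each fixed $T$,
$$E\{w(|V_n+G_n|_0);|V_n|\le T\}\ge\mathcal R\,P\{|V_n|\le T\}+cP\{\epsilon<|V_n|\le T\}-o(1).$$
If $w$ is bounded we may take $T=\infty$, and (4.7) follows. Otherwise use $w(|x+g|_0)\ge cw(x)-Dw(g)$ to obtain
$$E\{w(|V_n+G_n|_0);|V_n|>T\}\ge E\{cw(V_n)-D;|V_n|>T\}-o(1).$$
Choosing $T$ with $cw(T)\ge2(D+\mathcal R)$ and adding gives (4.7).

If (4.1) fails, there is a set $\Theta$ of finite positive measure on which $\mathcal R_n\le\mathcal R+\gamma$ for all $n$ beyond a fixed index. By (4.7), $\limsup\mu_n\le\gamma/c$. For small $\gamma$, (4.6) then gives $E\Phi(V_n)\to\infty$. But (2.8) gives $E\Phi(V_n)\le D(1+\mu_n)$, a contradiction.

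If $q\ge5$, construct $\Phi$ with the weight 1, so that $\Phi$ is bounded. In (4.6) we then have $\mu_n=P\{|V_n|>\epsilon\}\le DE\Phi(V_n)$. Iteration gives $E\Phi(V_n)\ge c$ for all large $n$, uniformly over rules. Thus $P\{|V_n|>\epsilon'\}\ge c$ for some $\epsilon'>0$. The last assertion follows from (4.7), applied with $\epsilon'$ and the original weight. ∎

Taking $w$ bounded in Theorems 1 and 2, we see that in the model of Theorem 2 the limiting distribution of the best matrix gain can be attained for all $\theta$ exactly when $q\le4$.

EXAMPLE 1. Sacks' example has $\pi=\operatorname{diag}(1,2)$ and $B=\operatorname{diag}(b_1,b_2)$ with $b_1\ne b_2$. Under (A1) through (A3), Theorem 1 with $w=1+r^2$ gives scalar gains for which
$$nE(X_n-\theta)(X_n-\theta)'\to\operatorname{diag}(b_1^{-2},2b_2^{-2}).$$
This is the smallest value of the matrix in (5.21) of [13]. In the normal linear model, the minimax risk can also be attained for a weight growing like $r^2\log r$, but not for one growing like $r^2(\log r)^2$.

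**5. The Loss in Squared Error.** In this section the model is normal linear, $\pi=I$, and $B$ is diagonal with entries $b_1,\dots,b_q$. We take $X_1$ to be normal with mean 0 and covariance $\Sigma$, which allows the results to hold at every $\theta$. Call a rule *tame* if $0\le a_n\le\bar a_n$ for a nonrandom sequence $\bar a_n\to0$. In the manner of Lai and Robbins [9], we measure a rule by its cost
$$\mathcal C_N=\sum_{n\le N}E|M(X_n)|^2.$$
The best matrix gain has $\mathcal C_N\sim q\log N$. The gain $An^{-1}$, with $2Ab_i>1$ for all $i$, has $\mathcal C_N\sim C(A)\log N$, where $C(A)=\sum_iA^2b_i^2/(2Ab_i-1)$. Let $C^*$ be the minimum of $C(A)$ over such $A$.

THEOREM 3. *In the setting of this section let $B=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa\ge1$. If $q=2$, some tame rule has $\mathcal C_N\sim2\log N$ for every $\theta$. Put $e_3=\frac12$, and $e_q=\frac23$ for $q\ge4$. If $q\ge3$, there are constants $c,D$, depending only on $q$, such that*

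(a) *every tame rule has $\liminf\mathcal C_N/\log N\ge c\kappa^{e_q}$ for every $\theta$;*

(b) *some tame rule has $\limsup\mathcal C_N/\log N\le D\kappa^{e_q}$ for every $\theta$.*

PROOF. The case $q=2$ follows from Theorem 1 with $w=1+r^2$.

For (a) we begin with a construction valid for every diagonal $B$. Suppose the lower limit is finite, and let $N\to\infty$ along a sequence attaining it. Replacing $N$ by a suitable index in $[N/2,N]$, we may assume that
$$E|X_N-\theta|^2=O(N^{-1}\log N).\tag{5.1}$$
For a standard normal scalar $Z$ and $a\ge0$,
$$E\log^-|(1-ab)x-aZ|\le D_b+\log^-|x|,$$
as one sees by treating $ab\le\frac12$ and $ab>\frac12$ separately. By induction, the logarithm of the modulus of each coordinate of $X_n-\theta$ is integrable.

Fix $0<\epsilon\le\frac14$. From some time $n_0$ on, we can realize $X_n-\theta$ as the value at time $n$ of a continuous process $x_t$. On $[n,n+1]$, with $a=a_n$, its $i$th coordinate is an Ornstein-Uhlenbeck process with drift $-b_i\alpha_ix_i$ and variance parameter $\sigma_i^2$, where
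$$e^{-b_i\alpha_i}=1-ab_i,\qquad\sigma_i^2\,\frac{1-e^{-2b_i\alpha_i}}{2b_i\alpha_i}=a^2.$$
The coordinates are driven independently, and the process rests if $a=0$. Since the rule is tame, we may take $n_0$ so large that
$$a\le\alpha_i\le(1+\epsilon)a,\qquad a^2\le\sigma_i^2\le(1+\epsilon)a^2,\qquad(1-ab_i)^{-2}\le1+\epsilon.$$
With all integrals taken over $[n_0,N]$, put
$$\mathcal A=E\int a\,dt,\qquad\mathcal C=E\int|Bx_t|^2dt.$$
Comparing second moments at times $t\in[n,n+1]$ with those at $n+1$ gives $\mathcal C\le(1+\epsilon)\mathcal C_N$.

Let $y$ be a block of $d\ge2$ coordinates with the same eigenvalue $b$. By (5.1) and Jensen's inequality, $E\log|y_N|^2\le-(1-o(1))\log N$. If $d\ge3$, Itô's formula for $\log|y|^2$ therefore gives, for large $N$,
$$2b(1+\epsilon)\mathcal A\ge(1-\epsilon)\log N+(d-2)E\int a^2|y_t|^{-2}dt.\tag{5.2}$$
Here and below the stochastic integrals are martingales conditionally on each unit interval, because $|y|^{-2}$ is locally integrable in three or more dimensions. If $d=2$, (5.2) holds without its last term, since $\log|y|$ is subharmonic.

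Now take the $B$ of the theorem and $\epsilon=\frac14$. Write $x=(u,y)$, where $u$ is the first coordinate, and put $\mathcal I=E\int a^2|x_t|^{-2}dt$. From (5.2),
$$\mathcal A\ge0.3\log N,\qquad\text{and}\qquad\mathcal I\le3\mathcal A\ \text{ if }q\ge4.\tag{5.3}$$
The drift of $\log|x|$ is at least $\frac14a^2|x|^{-2}-2a|Bx|/|x|$. Hence $\mathcal I$ is finite. By (5.1) and Schwarz's inequality, for large $N$,
$$\tfrac14\mathcal I\le2(\mathcal I\mathcal C)^{1/2},\qquad\text{that is,}\qquad\mathcal I\le64\,\mathcal C.\tag{5.4}$$

Next let $\zeta=u/|x|$ and $f(\zeta)=\int_0^\zeta\arctan(\kappa s)\,ds$. Both $f$ and $f'$ are bounded by 2 on $[-1,1]$. The drift of $\zeta$ is at most $D(a^2|x|^{-2}+a|Bx|/|x|)$ in absolute value, and
$$f''(\zeta)|\nabla\zeta|^2=\frac{\kappa(1-\zeta^2)}{|x|^2(1+\kappa^2\zeta^2)}\ge\frac{\kappa}{2|Bx|^2}-\frac1{|x|^2}.$$
Itô's formula for $f(\zeta)$, together with (5.4), gives
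$$\kappa\,E\int a^2|Bx_t|^{-2}dt\le D\{1+(\mathcal I\mathcal C)^{1/2}\}.$$
By Schwarz's inequality the left side is at least $\kappa\mathcal A^2/\mathcal C$, which tends to $\infty$. Consequently, for large $N$,
$$\kappa\mathcal A^2\le D\,\mathcal C^{3/2}\mathcal I^{1/2}.$$
Inserting (5.4) gives $\mathcal C\ge c\kappa^{1/2}\mathcal A$. For $q\ge4$, inserting $\mathcal I\le3\mathcal A$ gives $\mathcal C\ge c\kappa^{2/3}\mathcal A$. With (5.3) this proves (a).

For (b) we may assume that $\kappa$ is large, since $a_n=n^{-1}$ serves for bounded $\kappa$. Count $X_1$ as an extra observation by putting
$$\widetilde W_n=n^{-1}\Big\{X_1+\sum_{i<n}(X_i-B^{-1}Y_i)\Big\},\qquad V_n=n^{1/2}(X_n-\widetilde W_n).$$
By Helmert's transformation, the vectors $\xi_n=Y_n-B(X_n-\widetilde W_n)$ are independent and normal, with means $-B\theta/n$ and covariances $(1+n^{-1})I$. Also $V_1=0$ and
$$V_{n+1}=(1+n^{-1})^{1/2}\left\{(I-a_nB)V_n-n^{1/2}\left(a_nI-(n+1)^{-1}B^{-1}\right)\xi_n\right\}.$$

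Take $a_n=k(V_n)/n$, with $k\ge0$ bounded. This rule is tame, and $V_n$ is a Markov chain. Let $\Psi$ be as in Lemma 1, or smooth with bounded second and third derivatives. By (2.2),
$$nE\{\Psi(V_{n+1})-\Psi(x)\mid V_n=x\}\le\mathcal G\Psi(x)+o(1)(1+|x|^2),$$
where
$$\mathcal G=(\tfrac12-k\kappa)u\,\partial_u+(\tfrac12-k)[y,\nabla_y]+\tfrac12(k-\kappa^{-1})^2\partial_u^2+\tfrac12(k-1)^2\Delta_y.$$
Since $E|B(\widetilde W_n-\theta)|^2\sim q/n$, summation over $n$ shows that it suffices to find such $k$ and $\Psi\ge0$ with
$$\mathcal G\Psi\le D\kappa^{e_q}-c|Bx|^2.\tag{5.5}$$

For $0<\delta<\frac12$ choose a smooth even function $\psi$, nondecreasing on $[0,\infty)$, with $\psi(0)=0$, $\psi'(\delta)=3$, and
$$|\psi''|\le D/\delta\text{ on }[0,\delta],\quad\psi''=-1\text{ on }[\delta,1],\quad|\psi''|\le1\text{ on }[1,2],\quad\psi''=1\text{ on }[2,\infty).$$
Put $P(\zeta)=|\zeta|+\zeta^2$. Then $\psi+|\zeta\psi'|+\zeta^2|\psi''|\le DP$ everywhere, and $\zeta\psi'\ge P/3$ for $|\zeta|\ge\delta$.

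Let $s$ be either 1 or $(1+|y|^2)^{1/2}$. Put now $\zeta=u/s$, and $\Lambda_\mu=s^\mu\psi(\zeta)$ for $|\mu|\le2$. Differentiation gives
$$\mathcal G\Lambda_\mu\le s^\mu\{(\tfrac12-k\kappa)\zeta\psi'+D(1+k)P\}+s^{\mu-2}\{\tfrac12(k-\kappa^{-1})^2\psi''+D(1+k^2)P\}.\tag{5.6}$$
Outside the layer $|\zeta|\le\delta$ we use $k=\beta\kappa s^2$, where $\beta$ is a small constant and $\beta\kappa\ge2$. Then $k\kappa=k^2/(\beta s^2)$, so the first term of (5.6) dominates the terms containing $P$, and also $\psi''$ where $|\zeta|\ge1$. Since $\psi''=-1$ for $\delta\le|\zeta|\le1$, we obtain
$$\mathcal G\Lambda_\mu\le-\tfrac18k^2s^{\mu-2}(1+\zeta^2)\qquad(|\zeta|>\delta).\tag{5.7}$$

For $q\ge4$ take $s=1$, $\delta=\kappa^{-2/3}$, and $k=2$ in the layer. Let $\Psi=|y|^2+H\psi(u)$. Everywhere $\mathcal G|y|^2\le-|y|^2+qk^2$. Outside the layer, (5.7) gives $\mathcal G\Psi\le-|Bx|^2$ for a large constant $H$. In the layer, $\mathcal G\psi\le D/\delta$ and $\kappa^2u^2\le\kappa^{2/3}$. This proves (5.5).

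For $q=3$ take $s=(1+|y|^2)^{1/2}$, $\delta=\kappa^{-1}$, $\lambda=H\kappa^{1/2}$ and $\gamma=1/\lambda$, with $H$ a large constant. In the layer let $k=0$ if $s^2<\lambda$, and $k=2s^2/\lambda$ otherwise. Put
$$\Psi_1=\lambda^2s^\gamma+16(\Lambda_\gamma+\lambda\Lambda_{\gamma-2}).$$
Because $y$ is two-dimensional,
$$\mathcal G(\lambda^2s^\gamma)\le\lambda(\tfrac12-k)s^{\gamma-2}|y|^2+(k-1)^2(s^{\gamma-2}+\lambda s^{\gamma-4}).\tag{5.8}$$
There are three regions to check. In the layer we use $|Bx|^2\le2s^2$.

(i) Outside the layer, (5.7) and (5.8) give $\mathcal G\Psi_1\le-k^2s^{-2}(1+\zeta^2)\le-\beta^2|Bx|^2$.

(ii) In the layer with $s^2\ge\lambda$, the first term of (5.8) is at most $-\frac34s^{\gamma+2}$. By (5.6) and (5.8), the remaining terms total at most $Ds^{\gamma+2}(\kappa\lambda^{-2}+\kappa^{-1}\lambda^{-1})$. For large $H$ we get $\mathcal G\Psi_1\le-\frac14|Bx|^2$.

(iii) In the layer with $s^2<\lambda$, we have $s^\gamma\le2$, $\mathcal G\Psi_1\le D\lambda$ and $|Bx|^2\le2\lambda$.

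Thus $\Psi_1$ satisfies (5.5), although its gain $k$ is unbounded. To correct this, put, for $|x|\ge5$ and $R>5$,
$$\Psi_2=\max_{|x|=5}\Psi_1+20\kappa^2(\log|x|+R^{-2}|x|^2),\qquad k=\tfrac1{10}\min(|x|,R)^2.$$
With this gain $\mathcal G\log|x|\le-k/2$ and $\mathcal G|x|^2\le-k|x|^2$, so $\mathcal G\Psi_2\le-|Bx|^2$. Since $\Psi_1\ge c|x|^\gamma$, we have $\Psi_1>\Psi_2$ on $|x|=R$ for large $R$. Form $\Psi$ as in Lemma 1 and use the gain of the active function. This gain is bounded, and (5.5) holds. ∎

The rules in (b) exploit the fact that the large eigenvalue is simple. The next theorem shows that little can be gained when all the eigenvalues are highly multiple.

THEOREM 4. *In the setting of this section suppose that every eigenvalue of $B$ has multiplicity at least $d\ge3$. Then, for every tame rule and every $\theta$,*
$$\liminf_{N\to\infty}\mathcal C_N/\log N\ge(1-2/d)\,C^*.$$

PROOF. Use the construction leading to (5.2), and put $A=(1+\epsilon)\mathcal A/((1-\epsilon)\log N)$. Let $y$ be the block belonging to an eigenvalue $b$ of multiplicity $d'$. By (5.2), $2Ab>1$. By (5.2) and Schwarz's inequality,
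$$E\int|y_t|^2dt\ge\frac{\mathcal A^2}{E\int a^2|y_t|^{-2}dt}\ge\frac{1-\epsilon}{(1+\epsilon)^2}\,\frac{(d'-2)A^2}{2Ab-1}\,\log N.$$
The number $A$ is the same for all blocks, and $d'-2\ge(1-2/d)d'$. Multiply by $b^2$, sum over the blocks, and let $\epsilon\to0$. ∎

EXAMPLE 2. Let the gains be nonrandom and nonnegative, with $a_n\to0$. Then $d$ independent copies of the procedure form a single procedure to which Theorem 4 applies. Letting $d\to\infty$ gives $\liminf\mathcal C_N/\log N\ge C^*$ for every diagonal $B$. So Sacks' gains $An^{-1}$ are best for this cost among all such sequences. For the matrix of Theorem 3 we have $C(A)\ge A\kappa/2\ge\kappa/4$ and $C(1)\le\kappa+q$, which gives the first line of the table in Section 1.

**6. Concluding Remarks.** Our rules use $B$ and $\pi$, as the choice of a matrix gain in [13] does. We have not treated their estimation. The rule of Theorem 1 is randomized, uses zero gains, and approaches its limit very slowly. It shows what (1.1) can do and is not offered as a practical substitute for averaging. By contrast, the rule which attains $\kappa^{2/3}$ in Theorem 3 only switches between the gains $2/n$ and $\beta\kappa/n$.

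The lower bounds are proved for linear $M$ and normal errors. This shows that the condition in Theorem 1 cannot be weakened, but it does not determine what is possible for each particular error distribution. Theorems 3 and 4 give the order of the cost for two kinds of spectrum. Its order for a general spectrum, and the constants in Theorem 3, remain open.
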